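\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\bbe{\mathbb E}
\def\bbr{\mathbb R}
\def\bbc{\mathbb C}
\def\cL{\mathcal L}
\def\cW{\mathcal W}
\def\cS{\mathcal S}
\def\sD{\mathsf D}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}
\title{Meyer's Inequalities, Bismut Formulas and Dimension-Free Riesz Transforms for Stable Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cL$ be the Ornstein-Uhlenbeck operator of a nondegenerate symmetric $\alpha$-stable probability measure $\mu_\alpha$ on $\bbr^d$, $\alpha\in(0,2)$, with arbitrary spectral measure, and let $p\in(1,+\infty)$. For every continuous Banach-valued Fourier multiplier $m(D)$, homogeneous of degree $s>0$, we prove that the Riesz transform $m(D)(-\cL)^{-s/\alpha}$ is bounded on $L^p(\mu_\alpha)$ if and only if the map $f\mapsto\int m(D)f\,d\mu_\alpha$ is. The two norms agree up to factors depending only on $p$, $\alpha$ and $s$. Then, we deduce Meyer-type upper bounds for derivatives of all orders, with dimension-free constants in the rotationally invariant and product cases. For $\alpha\in(1,2)$, the Riesz transform of the fractional gradient of order $\alpha-1$ is bounded exactly when $p>\alpha/(\alpha-1)$ and, in the norm dual to the stable exponent, its bound depends neither on $d$ nor on the spectral measure. Finally, $\cL$ has maximal $L^p(\mu_\alpha)$-regularity with a constant of order at most $\sqrt d$, an order which is attained. The proof lifts the semigroup to the Poisson space, where its product with its adjoint is a symmetric Markov semigroup commuting with it.
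\end{abstract}

\section*{Introduction}

Meyer's inequalities \cite{Mey} are among the basic estimates of Gaussian analysis. They compare, in $L^p$ of the Gaussian measure and uniformly in the dimension, the gradient with the square root of the Ornstein-Uhlenbeck operator. A stable law $\mu_\alpha$ has its own Ornstein-Uhlenbeck operator $\cL$, which is the natural operator in Stein's method for that law. This operator is non-local and is not symmetric. Moreover, $\mu_\alpha\otimes\mu_\alpha$ lacks the invariance under rotations of the pair $(x,y)$ on which Pisier's proof \cite{Pis} of Meyer's inequalities rests.

Arras and Houdr\'e \cite{AH20,AH22} began the $L^p(\mu_\alpha)$ theory of $\cL$ by means of Bismut-type formulas. Such a formula bounds a derivative of order $s$ of the semigroup by a multiple of $t^{-s/\alpha}$. It therefore controls this derivative by any power of $I-\cL$ \emph{strictly larger} than $s/\alpha$. At the critical power, which is the one in Meyer's inequalities, the time integral diverges logarithmically. To our knowledge this singular case has remained open.

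We settle it for all nondegenerate symmetric stable laws, $\alpha\in(0,2)$, and all $p\in(1,+\infty)$. If $m$ is continuous, homogeneous of degree $s>0$ and takes values in a Banach space $E$, then Theorem \ref{thm:main} gives
\[
\big\|m(D)(-\cL)^{-s/\alpha}\big\|_{L^p(\mu_\alpha)\to L^p(\mu_\alpha;E)}
\ \asymp\
\Big\|f\mapsto\int m(D)f\,d\mu_\alpha\Big\|_{L^p(\mu_\alpha)\to E},
\]
with constants depending only on $p$, $\alpha$ and $s$. They depend neither on the dimension, nor on the spectral measure, nor on $E$. The right-hand side is a moment of the weight in the Bismut formula, and it can often be computed.

The paper is organized as follows. The first section fixes the notation and recalls the classical results that we use. In the second section, we lift the semigroup to the Poisson space and prove a singular integral estimate which replaces Pisier's rotations. There, the ``carr\'e de Mehler'' considered in \cite{AH22} provides the Littlewood-Paley decomposition. The third section contains the main theorem. In the fourth section, we apply it to the usual derivatives, to the fractional gradient $D^{\alpha-1}$ ($\alpha>1$), to maximal regularity and to a reverse inequality for the dual semigroup ($\alpha>1$). We also treat the non-local gradient-length of the stable Poincar\'e inequality, for $p\ge2$.

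\section{Notations and Preliminaries}

The Euclidean norm is $\|\cdot\|$, and $\langle\,;\rangle$ is the Euclidean inner product, extended bilinearly to $\bbc^d$. Functions are complex-valued, $\|\cdot\|_p$ is the $L^p$-norm for the probability measure at hand, and $q=p/(p-1)$. A constant $C_p$ depends only on $p$, and similarly for other subscripts. Its value may change from line to line.

Let $\alpha\in(0,2)$ and let $\sigma$ be a finite symmetric measure on $\mathbb S^{d-1}$ whose support spans $\bbr^d$. In polar coordinates $u=ry$, set
\[
\nu_\alpha(du)=\frac{dr}{r^{1+\alpha}}\,\sigma(dy),\qquad
\psi(\xi)=\int_{\bbr^d}(1-\cos\langle\xi;u\rangle)\,\nu_\alpha(du).
\]
The probability measure $\mu_\alpha$ has characteristic function $e^{-\psi}$ and Lebesgue density $p_\alpha$. The rotationally invariant law $\mu_\alpha^{\rm rot}$ corresponds to $\psi(\xi)=\|\xi\|^\alpha/2$, and the product law $\mu_{\alpha,d}$ to $\psi(\xi)=\sum_k|\xi_k|^\alpha/2$. With $a_t=(1-e^{-\alpha t})^{1/\alpha}$, the stable Ornstein-Uhlenbeck semigroup is
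\[
P_tf(x)=\int_{\bbr^d}f(e^{-t}x+a_ty)\,\mu_\alpha(dy),\qquad t\ge0 .
\]
It leaves $\mu_\alpha$ invariant, and $\cL$ denotes its generator on $L^p(\mu_\alpha)$.

Let $\cW$ be the space of functions $f(x)=\int e^{i\langle\xi;x\rangle}\omega(d\xi)$, where $\omega$ is a complex measure whose variation has moments of all orders. It contains the constants and the Schwartz space $\cS(\bbr^d)$, and it is dense in $L^p(\mu_\alpha)$. If $E$ is a complex Banach space and $m:\bbr^d\to E$ is continuous with polynomial growth, set
\[
m(D)f(x)=\int m(\xi)e^{i\langle\xi;x\rangle}\omega(d\xi).
\]
The space $\cW$ is stable under $P_t$, since
\begin{equation}\label{eq:fourier}
P_tf(x)=\int e^{ie^{-t}\langle\xi;x\rangle}e^{-a_t^\alpha\psi(\xi)}\omega(d\xi).
\end{equation}
Differentiating gives $\partial_tP_tf=\cL P_tf$ pointwise, with
\begin{equation}\label{eq:gen}
\cL f=-\langle x;\nabla f\rangle-\alpha\,\psi(D)f .
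\end{equation}

By Lemma \ref{lem:lift} below, $\|P_tf-\mu_\alpha(f)\|_2\le e^{-\alpha t/2}\|f\|_2$. By interpolation, the decay is exponential in every $L^p(\mu_\alpha)$, $p\in(1,+\infty)$, with constants depending only on $p$ and $\alpha$. Hence, for $\theta>0$,
\[
(-\cL)^{-\theta}g=\frac1{\Gamma(\theta)}\int_0^{+\infty}t^{\theta-1}\big(P_tg-\mu_\alpha(g)\big)dt
\]
is bounded on $L^p(\mu_\alpha)$. As usual, $g=(-\cL)^\theta f$ means that $\mu_\alpha(g)=0$ and $f-\mu_\alpha(f)=(-\cL)^{-\theta}g$. Schwartz functions belong to the domain of every power of $-\cL$. Indeed, the span of the functions $\psi(D)^jf$, $j\ge0$, $f\in\cS(\bbr^d)$, lies in the domain of $\cL$ and is stable under \eqref{eq:gen}.

We use the following two classical theorems, for $p\in(1,+\infty)$.

\smallskip\noindent
\textbf{(A)} (Stein \cite[Chapters III and IV]{St}.) If $(T_r)_{r\ge0}$ is a strongly continuous symmetric Markov semigroup on a probability space, then
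\[
\Big\|\Big(\int_0^{+\infty}|r\partial_rT_rF|^2\frac{dr}r\Big)^{1/2}\Big\|_p+\Big\|\sup_{r>0}|T_rF|\Big\|_p\le C_p\|F\|_p .
\]

\noindent
\textbf{(B)} (Hopf, Dunford and Schwartz \cite[Section VIII.7]{DS}.) If $(S_t)_{t\ge0}$ is a strongly continuous semigroup of positive operators which are contractions of $L^1$ and of $L^\infty$, then
\[
\Big\|\sup_{r>0}\frac1r\int_0^rS_t|F|\,dt\Big\|_p\le C_p\|F\|_p .
\]

Next, let $\pi$ be the law of the Poisson process $\eta$ on $\bbr^d\setminus\{0\}$ with intensity $\nu_\alpha$. The limit
\[
X(\eta)=\lim_{\varepsilon\to0}\int_{\|u\|>\varepsilon}u\,\eta(du)
\]
exists almost surely and has law $\mu_\alpha$. Let $\eta^{(r)}$ be obtained by keeping each point of $\eta$ independently with probability $e^{-\alpha r}$, and let $\zeta$ be an independent Poisson process with intensity $(1-e^{-\alpha r})\nu_\alpha$. Set
\[
T_rF(\eta)=\bbe\big[F(\eta^{(r)}+\zeta)\,\big|\,\eta\big],\qquad \sD_uF(\eta)=F(\eta+\delta_u)-F(\eta).
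\]
The following facts are standard \cite[Chapters 18 and 20]{LP}. The family $T_r=e^{-rN}$ is a strongly continuous symmetric Markov semigroup on $L^2(\pi)$, and $N$ acts on the $n$-th chaos as multiplication by $\alpha n$. With $\mathcal H=L^2(\nu_\alpha)$,
\begin{equation}\label{eq:poisson}
\sD T_r=e^{-\alpha r}T_r\sD,\qquad
\alpha\,\bbe\|\sD F\|_{\mathcal H}^2=\|N^{1/2}F\|_2^2,\qquad
\|\bbe\,\sD F\|_{\mathcal H}^2\le\bbe|F|^2,
\end{equation}
the first two identities holding on the domain of $N^{1/2}$.

Finally, we record the conditionally Gaussian representation of stable vectors (see, e.g., \cite{ST}).

\begin{lem}\label{lem:mixture}
The measure $\mu_\alpha$ is the law of $\Sigma^{1/2}G$, where $G$ is a standard Gaussian vector and $\Sigma$ is an independent positive definite random matrix such that $\|\Sigma^{-1}\|_{op}$ has moments of all orders. One may take $\Sigma=AI_d$ for $\mu_\alpha^{\rm rot}$ and $\Sigma=\operatorname{diag}(A_1,\dots,A_d)$ for $\mu_{\alpha,d}$. Here $A,A_1,\dots,A_d$ are independent copies of a positive $\alpha/2$-stable variable whose law depends only on $\alpha$.
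\end{lem}

\begin{proof}
Let $(u_i)$ be a Poisson process with intensity $\nu_\alpha/c$, where $c=\bbe|G_1|^\alpha$, and let $\Sigma=\sum_iu_iu_i^T$. Since $1-e^{-z^2/2}=\bbe(1-\cos(zG_1))$, the exponential formula gives $\bbe e^{-\langle\Sigma\xi;\xi\rangle/2}=e^{-\psi(\xi)}$.

Choose a basis of $\bbr^d$ in the support of $\sigma$. Choose disjoint neighborhoods $O_1,\dots,O_d$ of its vectors so small that $\sum_ky_ky_k^T\ge\delta I_d$ whenever $y_k\in O_k$, for some $\delta>0$. Let $r_k$ be the largest norm of a point $u_i$ with direction in $O_k$. Then $\mathbb P(r_k\le r)=\exp(-\sigma(O_k)r^{-\alpha}/(\alpha c))$ and $\Sigma\ge\delta(\min_kr_k)^2I_d$, which gives the moments.

For the last assertion, take $A$ with $\bbe e^{-\lambda A/2}=e^{-\lambda^{\alpha/2}/2}$. This variable has negative moments of all orders.
\end{proof}

\section{The Carr\'e de Mehler and a Singular Integral}

For $c>0$, let $c\star\eta$ be the image of $\eta$ under $u\mapsto cu$. It is a Poisson process with intensity $c^\alpha\nu_\alpha$. So, if $\eta,\eta'$ are independent with law $\pi$, then $e^{-t}\star\eta+a_t\star\eta'$ also has law $\pi$. Define
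\[
J_tF(\eta,\eta')=F(e^{-t}\star\eta+a_t\star\eta'),\qquad
\Pi_tF(\eta)=\int J_tF(\eta,\eta')\,\pi(d\eta'),
\]
with $J_0F(\eta,\eta')=F(\eta)$. Each $J_t$ is a positive isometry from $L^p(\pi)$ into $L^p(\pi\otimes\pi)$. The map $t\mapsto J_tF$ is continuous for $p<+\infty$, as one checks on the functions $F=\exp(-\int\varphi\,d\eta)$, with $\varphi\ge0$ continuous and compactly supported in $\bbr^d\setminus\{0\}$, whose span is dense. By superposition, $(\Pi_t)_{t\ge0}$ is a Markov semigroup preserving $\pi$. Moreover,
\begin{equation}\label{eq:descent}
J_t(f\circ X)=f\big(e^{-t}X(\eta)+a_tX(\eta')\big),\qquad \Pi_t(f\circ X)=(P_tf)\circ X .
\end{equation}
Let $\widetilde T_r=T_r\otimes T_r$, a symmetric Markov semigroup on $L^2(\pi\otimes\pi)$, and let
\[
B_t=J_t\Pi_t-J_0\Pi_{2t}.
\]

\begin{lem}\label{lem:lift}
For all $r,t\ge0$,
\[
\widetilde T_rJ_t=J_tT_r,\qquad T_r\Pi_t=\Pi_tT_r,\qquad \Pi_t^*\Pi_t=T_t .
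\]
Consequently, with $w(\lambda)=\min(\lambda,1/\lambda)$ and $w(0)=0$, for all $F\in L^2(\pi)$,
\begin{equation}\label{eq:B}
\widetilde T_rB_t=B_tT_r,\qquad \|B_tF\|_2\le\|w(tN)^{1/2}F\|_2 .
\end{equation}
\end{lem}

\begin{proof}
Thinning commutes with dilation and with superposition. Also, if $\zeta,\zeta'$ are independent Poisson processes with intensity $(1-e^{-\alpha r})\nu_\alpha$, then $e^{-t}\star\zeta+a_t\star\zeta'$ is Poisson with that same intensity. This proves the first identity. The second follows by integrating in $\eta'$.

Next, let $\zeta_0,\zeta_1,\zeta_2$ be independent Poisson processes, the first with intensity $e^{-\alpha t}\nu_\alpha$ and the other two with intensity $(1-e^{-\alpha t})\nu_\alpha$. By the definition of $\Pi_t$, and then by the thinning theorem,
\[
\bbe\big[\Pi_tF\,\overline{\Pi_tG}\big]=\bbe\big[F(\zeta_0+\zeta_1)\overline{G(\zeta_0+\zeta_2)}\big]=\bbe\big[F\,\overline{T_tG}\big].
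\]
This is the third identity. Finally, $J_0\Pi_{2t}F$ is the conditional expectation of $J_t\Pi_tF$ given $\eta$, so
\[
\|B_tF\|_2^2=\|\Pi_tF\|_2^2-\|\Pi_{2t}F\|_2^2=\bbe\big[\overline F\,(T_t-T_{2t})F\big].
\]
It remains to note that $e^{-\lambda}-e^{-2\lambda}\le w(\lambda)$.
\end{proof}

\begin{rem}
By \eqref{eq:descent}, $P_t^*P_t$ is the compression of $T_t$ to the functions of $X$. Up to a change of time scale, this is the carr\'e de Mehler of \cite{AH22}, and the pair $(X(\zeta_0+\zeta_1),X(\zeta_0+\zeta_2))$ is the coupling in the covariance representation of \cite{HPAS}. We use the semigroup and commutation properties only on the Poisson space, and we do not assert them for the compression. The representation of Mehler semigroups by Poisson second quantization is known; see \cite{Pes,AvN}.
\end{rem}

The next theorem is the analytic core of the paper.

\begin{thm}\label{thm:singular}
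Let $p\in(1,+\infty)$. Let $k$ be a Borel function with compact support in $(0,+\infty)$ such that $|k(t)|\le1/t$. Then, for all $f\in L^p(\mu_\alpha)$,
\[
\Big\|\int_0^{+\infty}k(t)\big[(P_tf)(e^{-t}x+a_ty)-P_{2t}f(x)\big]dt\Big\|_{L^p(\mu_\alpha(dx)\otimes\mu_\alpha(dy))}\le C_p\|f\|_p .
\]
The constant does not depend on $k$, $d$, $\alpha$ or $\sigma$.
\end{thm}

\begin{proof}
By \eqref{eq:descent}, it suffices to bound $H=\int k(t)B_t\,dt$ from $L^p(\pi)$ to $L^p(\pi\otimes\pi)$. Let $I_j=[2^j,2^{j+1})$ and fix a nonempty finite set $\mathcal J\subset\mathbb Z$. Call $k$ admissible if $|k(t)|\le1/t$ and $k$ vanishes outside $\bigcup_{j\in\mathcal J}I_j$. Let $\kappa$ be the supremum of $\|H\|_{p\to p}$ over all admissible $k$. We bound $\kappa$ independently of $\mathcal J$.

Write $H_j=\int_{I_j}k(t)B_t\,dt$, $Q_r=-r\partial_rT_r$ and $\widetilde Q_r=-r\partial_r\widetilde T_r$. The operator $4\int_0^{+\infty}Q_r^2\,dr/r$ is the projection onto $(\ker N)^\perp$. By \eqref{eq:B}, $H_j$ vanishes on $\ker N$ and $\widetilde Q_rH_j=H_jQ_r$. Therefore, strongly on $L^2$,
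\[
H=\sum_{n\in\mathbb Z}S_n,\qquad S_n=4\int_0^{+\infty}\widetilde Q_rH_{j(r)}Q_r\,\frac{dr}r,
\]
where, for fixed $n$, the index $j(r)$ is defined by $r\in I_{j(r)+n}$.

\smallskip\noindent
\emph{Step 1: decay in $L^2$.} If $t\in I_j$ and $r\in I_{j+n}$, then
\[
w(t\lambda)\le2^{1-|n|}\big(r\lambda+(r\lambda)^{-1}\big),\qquad\lambda>0.
\]
Also $\|H_jQ_rF\|_2^2\le\int_{I_j}\|B_tQ_rF\|_2^2\,dt/t$, by the Cauchy-Schwarz inequality. Thus \eqref{eq:B} and the spectral theorem give
\[
\int_0^{+\infty}\|H_{j(r)}Q_rF\|_2^2\frac{dr}r
\le2^{1-|n|}\|F\|_2^2\int_0^{+\infty}(z+z^{-1})z^2e^{-2z}\frac{dz}z .
\]
Since $\int_0^{+\infty}\|\widetilde Q_rG\|_2^2\,dr/r\le\|G\|_2^2/4$, pairing $S_nF$ with $G$ yields, for an absolute constant $C$,
\begin{equation}\label{eq:L2}
\|S_n\|_{2\to2}\le C2^{-|n|/2}.
\end{equation}

\noindent
\emph{Step 2: for $p\ge2$, a maximal function controls $H$.} Let
\[
U_j=2^{-j}\int_{I_j}J_t\Pi_t\,dt,\qquad V_j=2^{-j}\int_{I_j}J_0\Pi_{2t}\,dt,\qquad W_j=U_j+V_j .
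\]
The operators $U_j,V_j$ and their adjoints are positive and map $1$ to $1$. Since $|H_jF|\le W_j|F|$, Jensen's inequality gives
\begin{equation}\label{eq:dom}
|H_jF|^2\le2W_j|F|^2 .
\end{equation}
Let $M$ be the norm of $G\mapsto\max_{j\in\mathcal J}W_j^*|G|$ from $L^q(\pi\otimes\pi)$ to $L^q(\pi)$. It is finite because $\mathcal J$ is finite. Test against $h\ge0$ with $\|h\|_q\le1$. By \eqref{eq:dom}, for any family $(F_r)_{r>0}$,
\[
\Big\|\int_0^{+\infty}|H_{j(r)}F_r|^2\frac{dr}r\Big\|_p
\le2\sup_h\bbe\Big[\max_{j\in\mathcal J}W_j^*h\int_0^{+\infty}|F_r|^2\frac{dr}r\Big]
\le2M\Big\|\int_0^{+\infty}|F_r|^2\frac{dr}r\Big\|_p .
\]
Take $F_r=Q_rF$ and pair $S_nF$ with $G$. Apply (A) to $(T_r)$ with the exponent $2p$, and to $(\widetilde T_r)$ with its conjugate. This gives $\|S_n\|_{2p\to2p}\le C_pM^{1/2}$. Now
\[
\frac1p=\frac{1-\vartheta}2+\frac{\vartheta}{2p},\qquad\text{with}\quad 1-\vartheta=\frac1{p-1}.
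\]
So the Riesz-Thorin theorem and \eqref{eq:L2} give $\|S_n\|_{p\to p}\le C_p2^{-|n|/(2p-2)}(1+M)^{1/2}$. Summing over $n$,
\begin{equation}\label{eq:kM}
\kappa\le C_p(1+M)^{1/2}.
\end{equation}

\noindent
\emph{Step 3: for $p\ge2$, $H$ controls the maximal function.} For $G\ge0$,
\[
\max_{j\in\mathcal J}W_j^*G\le2\sup_jV_j^*G+\Big(\sum_{j\in\mathcal J}|(U_j-V_j)^*G|^2\Big)^{1/2}.
\]
We have
\[
V_j^*G\le2\cdot2^{-j-2}\int_0^{2^{j+2}}\Pi_t^*J_0^*G\,dt .
\]
By (B) applied to $(\Pi_t^*)$, the first term has $L^q$-norm at most $C_p\|G\|_q$. For any signs $\varepsilon_j$,
\[
\sum_{j\in\mathcal J}\varepsilon_j(U_j-V_j)=\int k_\varepsilon(t)B_t\,dt,\qquad k_\varepsilon=\sum_{j\in\mathcal J}\varepsilon_j2^{-j}\mathbf 1_{I_j},
\]
and $k_\varepsilon/2$ is admissible. The adjoint of this sum has norm at most $2\kappa$ on $L^q$. By Khintchine's inequality, the second term has $L^q$-norm at most $C_p\kappa\|G\|_q$. Hence $M\le C_p(1+\kappa)$. Together with \eqref{eq:kM} and $M<+\infty$, this gives $\kappa\le C_p$.

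\smallskip\noindent
\emph{Step 4: $p<2$.} Now $q>2$ and $\kappa=\sup_k\|H^*\|_{q\to q}$. Let $M'$ be the $L^p$-norm of $F\mapsto\max_{j\in\mathcal J}W_j|F|$. The operators $S_n^*$ satisfy \eqref{eq:L2}, and $|H_j^*G|^2\le2W_j^*|G|^2$. So Step 2, applied to the adjoints and with $q$ in place of $p$, gives $\kappa\le C_p(1+M')^{1/2}$. Step 3, with $W_j,U_j,V_j,\Pi_t$ in place of their adjoints, gives $M'\le C_p(1+\kappa)$. Again $\kappa\le C_p$.
\end{proof}

\begin{rem}
Playing a square function against a maximal function is an idea of Nagel, Stein and Wainger \cite{NSW}, developed for rough singular integrals by Duoandikoetxea and Rubio de Francia \cite{DR}. In those works the $L^2$ decay comes from the Fourier transform. Here it comes from the identity $\Pi_t^*\Pi_t=T_t$. Integrating a singular integral in $(x,y)$ against a weight in $y$, as we do next, follows Pisier \cite{Pis}.
\end{rem}

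\section{Bismut Formulas and Riesz Transforms}

Let $E$ be a complex Banach space and $s>0$. Let $m:\bbr^d\to E$ be continuous, with $m(c\xi)=c^sm(\xi)$ for all $c>0$. Set $\theta=s/\alpha$ and, for $f\in\cW$,
\[
\Lambda_m(f)=\int m(D)f\,d\mu_\alpha=\int m(\xi)e^{-\psi(\xi)}\omega(d\xi),\qquad
R_mf=\frac1{\Gamma(\theta)}\int_0^{+\infty}t^{\theta-1}m(D)P_tf\,dt .
\]
By \eqref{eq:fourier}, $m(D)P_tf=O(e^{-st})$ uniformly on $\bbr^d$, so the last integral converges. It defines the Riesz transform $R_m=m(D)(-\cL)^{-s/\alpha}$. Let $\|\Lambda_m\|_p$ and $\|R_m\|_p$ be the suprema of $\|\Lambda_m(f)\|_E$ and of $\|R_mf\|_{L^p(\mu_\alpha;E)}$ over all $f\in\cW$ with $\|f\|_p\le1$. They may be infinite.

The following lemma is the general form of the Bismut formulas for $\nabla$ and $D^{\alpha-1}$ in \cite{AH20,AH22}.

\begin{lem}\label{lem:bismut}
For all $f\in\cW$, $t>0$ and $x\in\bbr^d$,
\[
m(D)P_tf(x)=(e^{\alpha t}-1)^{-\theta}\Lambda_m\big(f(e^{-t}x+a_t\,\cdot)\big),\qquad
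\Lambda_m(P_tf)=e^{-st}\Lambda_m(f).
\]
\end{lem}

\begin{proof}
By \eqref{eq:fourier} and homogeneity, $m(D)P_tf(x)$ and $\Lambda_m(f(e^{-t}x+a_t\cdot))$ are respectively $e^{-st}$ and $a_t^s$ times
\[
\int m(\xi)e^{ie^{-t}\langle\xi;x\rangle}e^{-a_t^\alpha\psi(\xi)}\omega(d\xi).
\]
The first formula follows since $(e^{-t}/a_t)^s=(e^{\alpha t}-1)^{-\theta}$. For the second, integrate in $x$ with respect to $\mu_\alpha$ and use $e^{-\alpha t}+a_t^\alpha=1$.
\end{proof}

\begin{thm}\label{thm:main}
Let $d\ge1$, $\alpha\in(0,2)$ and let $\mu_\alpha$ be a nondegenerate symmetric $\alpha$-stable probability measure on $\bbr^d$. Let $p\in(1,+\infty)$, and let $E$, $m$, $s$ and $\theta=s/\alpha$ be as above. Then
\begin{equation}\label{eq:main}
s^{-\theta}\|\Lambda_m\|_p\le\|R_m\|_p\le\frac{C_p}{\Gamma(\theta)}\Big(\frac2\alpha\Big)^{\theta}\|\Lambda_m\|_p .
\end{equation}
If $\|\Lambda_m\|_p<+\infty$, then, for all $f\in\cS(\bbr^d)$,
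\begin{equation}\label{eq:meyer}
\|m(D)f\|_{L^p(\mu_\alpha;E)}\le\frac{C_p}{\Gamma(\theta)}\Big(\frac2\alpha\Big)^{\theta}\|\Lambda_m\|_p\,\|(-\cL)^{s/\alpha}f\|_p .
\end{equation}
\end{thm}

\begin{proof}
The second formula of Lemma \ref{lem:bismut} gives $\int R_mf\,d\mu_\alpha=s^{-\theta}\Lambda_m(f)$. This proves the lower bound.

For the upper bound, assume that $\|\Lambda_m\|_p<+\infty$. Let $R_m^\varepsilon$ be defined as $R_m$, with the integral restricted to $[\varepsilon,1/\varepsilon]$. Change $t$ into $2t$, write $P_{2t}f=P_t(P_tf)$ and apply Lemma \ref{lem:bismut} to $P_tf$. Since $\Lambda_m$ vanishes on constants,
\[
R_m^\varepsilon f(x)=\frac{(2/\alpha)^\theta}{\Gamma(\theta)}\,\Lambda_m\big(h(x,\cdot)\big),\qquad
h(x,y)=\int k(t)\big[(P_tf)(e^{-t}x+a_ty)-P_{2t}f(x)\big]dt,
\]
where
\[
k(t)=\frac1t\Big(\frac{\alpha t}{e^{\alpha t}-1}\Big)^{\theta}\mathbf 1_{[\varepsilon/2,\,1/(2\varepsilon)]}(t)\le\frac1t .
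\]
Here $h(x,\cdot)\in\cW$, and $\Lambda_m$ commutes with the integral in $t$ by Fubini's theorem. Consequently,
\[
\|R_m^\varepsilon f(x)\|_E\le\frac{(2/\alpha)^\theta}{\Gamma(\theta)}\|\Lambda_m\|_p\,\|h(x,\cdot)\|_p .
\]
Take the $L^p(\mu_\alpha)$-norm in $x$ and apply Theorem \ref{thm:singular}. This bounds $R_m^\varepsilon$ by the right-hand side of \eqref{eq:main}, uniformly in $\varepsilon$. Letting $\varepsilon\to0$ proves \eqref{eq:main}.

By Lemma \ref{lem:bismut}, for each $r>0$ the operator $m(D)P_r$ extends to a bounded operator $K_r$ from $L^p(\mu_\alpha)$ to $L^p(\mu_\alpha;E)$, and $K_rP_t=K_tP_r$. The operator $R_m^\varepsilon$ extends as well, with the same bound. Let $f\in\cS(\bbr^d)$ and $g=(-\cL)^\theta f$. Since $K_r1=0$,
\[
m(D)P_rf=K_r(-\cL)^{-\theta}g=\lim_{\varepsilon\to0}R_m^\varepsilon P_rg .
\]
Thus $\|m(D)P_rf\|_{L^p(\mu_\alpha;E)}$ is at most the right-hand side of \eqref{eq:meyer}. As $r\to0$, $m(D)P_rf\to m(D)f$ pointwise, and Fatou's lemma concludes the proof.
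\end{proof}

\begin{rem}
(i) If $\theta$ is replaced by a larger exponent in the definition of $R_m$, then Lemma \ref{lem:bismut} and Minkowski's inequality suffice. Non-singular estimates of this kind on $L^p(\mu_\alpha)$, together with singular ones for the stable heat semigroup and the Lebesgue measure, are obtained in \cite{AH20} for $\alpha\in(1,2)$.

(ii) No geometric assumption is made on $E$, because $f$ is scalar-valued and $\Lambda_m$ is applied only after the singular integral has been formed. This matters for the fractional gradient below, whose natural norm is not Hilbertian and whose Bismut weight is not square integrable.
\end{rem}

\section{Meyer's Inequalities and Maximal Regularity}

Throughout this section $p\in(1,+\infty)$, and $\mu_\alpha$ is nondegenerate and symmetric. We use the following observation. If $\Omega\in L^1(\mu_\alpha)$, then the supremum of $|\int f\Omega\,d\mu_\alpha|$ over $f\in\cW$ with $\|f\|_p\le1$ equals $\|\Omega\|_q$, whether or not this is finite. Indeed, a finite supremum produces a function in $L^q(\mu_\alpha)$ with the same integrals as $\Omega$ against all the characters, hence equal to $\Omega$.

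We start with the usual derivatives. Tensors carry the Hilbert-Schmidt norm.

\begin{cor}\label{cor:grad}
Let $\alpha\in(0,2)$ and let $k\ge1$ be an integer. There is a finite constant $C$ such that, for all $f\in\cS(\bbr^d)$,
\[
\|\nabla^kf\|_p\le C\|(-\cL)^{k/\alpha}f\|_p .
\]
For $\mu_\alpha^{\rm rot}$ and $\mu_{\alpha,d}$, the constant depends only on $k$, $p$ and $\alpha$. In general, up to factors depending only on $p$ and $\alpha$,
\[
\big\|\nabla(-\cL)^{-1/\alpha}\big\|_{p\to p}\asymp\sup_{v\in\bbr^d,\ \|v\|=1}\Big\|\frac{\langle v;\nabla p_\alpha\rangle}{p_\alpha}\Big\|_q .
\]
\end{cor}

\begin{proof}
Take $m(\xi)=(i\xi)^{\otimes k}$, and use the notation of Lemma \ref{lem:mixture}. Let $V$ be a tensor with $\|V\|_{HS}=1$, and set $V_\Sigma=(\Sigma^{-1/2})^{\otimes k}V$. By Gaussian integration by parts, conditionally on $\Sigma$,
\[
\langle V;\Lambda_m(f)\rangle=\bbe\big[f(\Sigma^{1/2}G)\,\langle V_\Sigma;\mathrm{He}_k(G)\rangle\big],
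\]
where $\mathrm{He}_k$ is the Hermite tensor of order $k$. Let $r=\max(q,2)$. By H\"older's inequality and Gaussian hypercontractivity,
\[
\|\Lambda_m\|_p\le C_{k,p}\sup_V\big(\bbe\|V_\Sigma\|_{HS}^r\big)^{1/r}.
\]
This is finite by Lemma \ref{lem:mixture}. In the two special cases $\Sigma$ is diagonal and its diagonal entries have the law of $A$. Then
\[
\|V_\Sigma\|_{HS}^2=\sum_{i_1,\dots,i_k}|V_{i_1\dots i_k}|^2\,\Sigma_{i_1i_1}^{-1}\cdots\Sigma_{i_ki_k}^{-1},
\]
whose $L^{r/2}$-norm is at most $\|A^{-k}\|_{r/2}$, by the inequalities of Minkowski and H\"older. Finally, for $k=1$, $\Lambda_m(f)=-\int f\,(\nabla p_\alpha/p_\alpha)\,d\mu_\alpha$. Theorem \ref{thm:main} gives all the assertions.
\end{proof}

Next, let $\alpha\in(1,2)$. The fractional gradient of \cite{AH20,AH22} is
\[
D^{\alpha-1}f(x)=\int_{\bbr^d}\big(f(x+u)-f(x)\big)\,u\,\nu_\alpha(du).
\]
Its symbol is $i\nabla\psi$, which is continuous and homogeneous of degree $\alpha-1$. Equip $\bbc^d$ with the norm
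\[
\|z\|_*=\sup\{|\langle v;z\rangle|:\ v\in\bbr^d,\ \psi(v)\le1\}.
\]
On real vectors, this is $2^{1/\alpha}$ times the Euclidean norm for $\mu_\alpha^{\rm rot}$, and $2^{1/\alpha}$ times the $\ell^{\alpha/(\alpha-1)}$-norm for $\mu_{\alpha,d}$.

\begin{cor}\label{cor:frac}
Let $\alpha\in(1,2)$. The Riesz transform $D^{\alpha-1}(-\cL)^{-(\alpha-1)/\alpha}$ is bounded on $L^p(\mu_\alpha)$ if and only if $p>\alpha/(\alpha-1)$. In that case, for all $d$, all $\sigma$ and all $f\in\cS(\bbr^d)$,
\[
\big\|\,\|D^{\alpha-1}f\|_*\big\|_p\le C_{p,\alpha}\|(-\cL)^{1-1/\alpha}f\|_p .
\]
\end{cor}

\begin{proof}
Since $i\nabla\psi(\xi)e^{-\psi(\xi)}=\int ye^{i\langle\xi;y\rangle}\mu_\alpha(dy)$, we have $\Lambda_m(f)=\int yf(y)\,\mu_\alpha(dy)$. Under $\mu_\alpha$, $\langle v;y\rangle$ has the law of $\psi(v)^{1/\alpha}Z$, where $\bbe e^{i\xi Z}=e^{-|\xi|^\alpha}$. Therefore $\|\Lambda_m\|_p=\|Z\|_q$. This is finite exactly when $q<\alpha$, and Theorem \ref{thm:main} applies.
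\end{proof}

The choice $m=\alpha\psi$ separates the two terms of the generator \eqref{eq:gen}.

\begin{cor}\label{cor:max}
Let $\alpha\in(0,2)$. For all $d$, all $\sigma$ and all $f\in\cS(\bbr^d)$,
\[
\|\cL f\|_p\le\|\alpha\psi(D)f\|_p+\|\langle x;\nabla f\rangle\|_p\le C_{p,\alpha}\sqrt d\,\|\cL f\|_p .
\]
For $\mu_{\alpha,d}$, the norm of $\psi(D)(-\cL)^{-1}$ on $L^p(\mu_{\alpha,d})$ is of exact order $\sqrt d$. For $\mu_\alpha^{\rm rot}$, the factor $\sqrt d$ can be removed.
\end{cor}

\begin{proof}
For $m=\alpha\psi$ and $Y\sim\mu_\alpha$,
\[
-\Lambda_m(f)=\frac d{dc}\Big|_{c=1}\bbe f(cY)=\bbe\big[f(\Sigma^{1/2}G)(\|G\|^2-d)\big],
\]
by Lemma \ref{lem:mixture} and differentiation of the density of $cG$. Hence $\|\Lambda_m\|_p\le\|\,\|G\|^2-d\,\|_q\le C_p\sqrt d$. The displayed inequalities follow from \eqref{eq:meyer} and \eqref{eq:gen}.

For $\mu_{\alpha,d}$, the same formula reads $-\Lambda_m(f)=\bbe[f(Y)\sum_k\rho(Y_k)]$, where $\rho(Y_k)=\bbe[G_k^2-1\,|\,Y_k]$. These variables are independent, identically distributed, centered and square integrable. They are nonzero since $\Lambda_m\ne0$. So $\|\Lambda_m\|_p\ge\|\sum_k\rho(Y_k)\|_1\ge c_\alpha\sqrt d$, and the lower bound in \eqref{eq:main} applies.

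For $\mu_\alpha^{\rm rot}$, use Kanter's representation \cite{Kan}: $A$ has the law of $W^{-(2-\alpha)/\alpha}K$, where $W$ is standard exponential and $K>0$ is independent of $W$. Thus we may take $Y=W^{-(2-\alpha)/(2\alpha)}Y'$, with $Y'$ independent of $W$. Multiplying $Y$ by $c$ amounts to dividing $W$ by $c^{2\alpha/(2-\alpha)}$. Differentiating the exponential density,
\[
-\Lambda_m(f)=\frac{2\alpha}{2-\alpha}\,\bbe\big[f(Y)(1-W)\big],
\]
and the resulting bound on $\|\Lambda_m\|_p$ does not depend on $d$.
\end{proof}

\begin{rem}
Corollary \ref{cor:max} is a stable counterpart of the Gaussian maximal regularity estimates of \cite{Mey,MPRS}. For non-local operators of Ornstein-Uhlenbeck type, maximal regularity is known in $L^p$ of the Lebesgue measure \cite{HMP} and in H\"older spaces \cite{LR}. Here the reference measure is the invariant one, and the dependence on the dimension is identified.
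\end{rem}

Duality gives a reverse inequality for the adjoint $\cL^*$. For $\alpha\in(1,2)$ and $f\in\mathcal C_c^\infty(\bbr^d)$, set
\[
\mathcal Df=\frac{D^{\alpha-1}(p_\alpha f)}{p_\alpha}+xf .
\]
Up to its sign, this is the gradient appearing in the pseudo-Poincar\'e inequality of \cite[Proposition 2.4]{AH22}, which is stated there for $p<\alpha$.

\begin{cor}\label{cor:dual}
Let $\alpha\in(1,2)$, and let $f\in\mathcal C_c^\infty(\bbr^d)$ be such that $\mathcal Df\in L^p(\mu_\alpha;\bbc^d)$. Then $f$ is in the domain of $(-\cL^*)^{1-1/\alpha}$ in $L^p(\mu_\alpha)$, and
\[
\|f-\mu_\alpha(f)\|_p+\|(-\cL^*)^{1-1/\alpha}f\|_p\le C_{p,\alpha}\sup_{\|v\|=1}\Big\|\frac{\langle v;\nabla p_\alpha\rangle}{p_\alpha}\Big\|_p\,\|\mathcal Df\|_p .
\]
The supremum is finite. It is bounded independently of $d$ for $\mu_\alpha^{\rm rot}$ and $\mu_{\alpha,d}$.
\end{cor}

\begin{proof}
For $g\in\cW$, comparing symbols gives $-\alpha\psi(D)g=\sum_jD_j^{\alpha-1}\partial_jg$. By the symmetry of $\nu_\alpha$, $D^{\alpha-1}$ is antisymmetric with respect to the Lebesgue measure. So \eqref{eq:gen} gives $\int f\cL g\,d\mu_\alpha=-\int\langle\mathcal Df;\nabla g\rangle\,d\mu_\alpha$. Apply this to $P_tg$ and integrate in $t$:
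\[
\int\big(f-\mu_\alpha(f)\big)g\,d\mu_\alpha=\int\Big\langle\mathcal Df;\int_0^{+\infty}\nabla P_tg\,dt\Big\rangle d\mu_\alpha .
\]
Let $R$ be the bounded extension of $\nabla(-\cL)^{-1/\alpha}$ to $L^q(\mu_\alpha)$. By the beta integral, $\int_0^{+\infty}\nabla P_tg\,dt=R(-\cL)^{-(1-1/\alpha)}g$. Therefore
\[
f-\mu_\alpha(f)=(-\cL^*)^{-(1-1/\alpha)}R^*\mathcal Df,
\]
and $R^*\mathcal Df$ is centered since $R1=0$. The conclusion follows from Corollary \ref{cor:grad}, with $p$ and $q$ exchanged.
\end{proof}

The hypothesis is not void for large $p$. For $\mu_\alpha^{\rm rot}$ and $f\in\mathcal C_c^\infty(\bbr^d)$ centered, $D^{\alpha-1}(p_\alpha f)(x)=O(\|x\|^{-d-\alpha})$ at infinity, so that $\mathcal Df$ is bounded.

To finish, consider the gradient-length
\[
\nabla_{\nu_\alpha}f(x)=\Big(\int_{\bbr^d}|f(x+u)-f(x)|^2\nu_\alpha(du)\Big)^{1/2}.
\]
It is homogeneous only up to dilations of $u$, so Theorem \ref{thm:main} does not apply. The first two steps of the proof of Theorem \ref{thm:singular} do.

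\begin{prop}\label{prop:length}
Let $\alpha\in(0,2)$ and $p\in[2,+\infty)$. For all $d$, all $\sigma$ and all $f\in\cS(\bbr^d)$,
\[
\|\nabla_{\nu_\alpha}f\|_p\le C_p\,\alpha^{-1/2}\|(-\cL)^{1/2}f\|_p .
\]
\end{prop}

\begin{proof}
Let $B_t'=(\alpha t)^{1/2}\sD\Pi_t$, which maps scalar functions to $\mathcal H$-valued ones. Fix $\eta$, and set $G=J_tF(\eta,\cdot)$ and $h(u)=\int J_t(\sD_uF)(\eta,\eta')\pi(d\eta')$. Then $\sD_u\Pi_tF(\eta)=h(e^{-t}u)$ and $\bbe\,\sD_uG=h(a_tu)$. By the scaling of $\nu_\alpha$ and the last part of \eqref{eq:poisson},
\begin{equation}\label{eq:rev}
\|B_t'F\|_{\mathcal H}^2\le\frac{\alpha t}{e^{\alpha t}-1}\,\Pi_t|F|^2\le\Pi_t|F|^2 .
\end{equation}
By \eqref{eq:poisson} and Lemma \ref{lem:lift}, $B_t'T_r=T_r'B_t'$ with $T_r'=e^{-\alpha r}T_r$, and
\[
\|B_t'F\|_2=\|(tNe^{-tN})^{1/2}F\|_2\le\|w(tN)^{1/2}F\|_2 .
\]
So \eqref{eq:B} holds for $B_t'$ and $T_r'$. Moreover,
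\[
-r\partial_rT_r'=e^{-\alpha r}Q_r+\alpha re^{-\alpha r}T_r .
\]
Hence $(T'_r)$ satisfies the square function estimate of (A) for $\mathcal H$-valued functions. For the first term, use the Marcinkiewicz-Zygmund extension of (A) to Hilbert spaces. For the second, use the maximal inequality in (A).

Steps 1 and 2 now apply to $\int k(t)B_t'\,dt$. By \eqref{eq:rev}, the bound \eqref{eq:dom} holds with $W_j=2^{-j}\int_{I_j}\Pi_t\,dt$, and for this choice $M\le C_p$ by (B). Taking $k(t)=t^{-1}\mathbf 1_{[\varepsilon,1/\varepsilon]}(t)$ in \eqref{eq:kM} gives
\[
\Big\|\int_\varepsilon^{1/\varepsilon}t^{-1/2}\sD\Pi_tF\,dt\Big\|_{L^p(\pi;\mathcal H)}\le C_p\,\alpha^{-1/2}\|F\|_p .
\]
Finally, $\|\sD(f\circ X)\|_{\mathcal H}=(\nabla_{\nu_\alpha}f)\circ X$, and $\sD\Pi_r$ is bounded on $L^p(\pi)$ by \eqref{eq:rev}. The limiting argument used for \eqref{eq:meyer} concludes the proof.
\end{proof}

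\begin{rem}
(i) Proposition \ref{prop:length} is a non-reversible analogue of the inequalities of Bakry \cite{Bak} and of Lust-Piquard \cite{LuP}. The use of an intertwining relation together with square functions goes back to Meyer and Bakry.

(ii) Two limitations should be noted. We prove no lower bound for $\|\nabla f\|_p$ in terms of $\|(-\cL)^{1/\alpha}f\|_p$; our two-sided and reverse estimates are those of Corollaries \ref{cor:max} and \ref{cor:dual}. We also do not reach $p=1$, where dimension-free weak-type bounds have recently been obtained for the Gaussian measure \cite{CCLZ,GM}.
\end{rem}

\end{document}
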